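# Polylogarithmic space (1+ε)-approximation of the Ulam distance between two streamed permutations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *Ulam distance* between two permutations of $[n]$ is the least number of symbols whose removal from both makes them equal. When one of them is the identity, this is the distance to monotonicity of the other. We show that for every fixed $\varepsilon\in(0,1/2]$ the Ulam distance can be approximated within a factor $1\pm\varepsilon$ in polylogarithmic space, even when both permutations arrive as streams. Using shared randomness, each permutation is compressed separately, in one pass, to a sketch of $(\log n)^{O(\log(1/\varepsilon))}$ bits. Earlier sketches of polylogarithmic size achieved only a fixed constant factor.

The exponent is optimal up to an absolute constant. For every fixed $\varepsilon\le 1/78$, randomized sketches, one-pass algorithms and one-way protocols all need $(\log n)^{\Omega(\log(1/\varepsilon))}$ bits.

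## 1 Introduction

Let $P$ and $Q$ be permutations of $[n]$, written as strings. Their Ulam distance is $\mathbf{UD}(P,Q)=n-\mathbf{LCS}(P,Q)$, where $\mathbf{LCS}$ is the length of a longest common subsequence. It is half the number of insertions and deletions needed to turn $P$ into $Q$. If $Q$ is the identity, it is the distance to monotonicity of $P$.

A streaming algorithm for distance to monotonicity can compare any two symbols in the target order, so in effect it has random access to $Q$. We consider what happens when $Q$ must also be read once and forgotten. More strongly, we ask for *sketches*: short summaries of $P$ and of $Q$, computed separately from a shared random seed, from which the distance can be estimated. Randomness is necessary here, since any multiplicative approximation decides whether $P=Q$.

**Previous Results.** For distance to monotonicity in polylogarithmic space, the approximation factor was lowered from $4+\varepsilon$ [1] to $2+o(1)$ [2] and then to $1+\varepsilon$ [3]. Naumovitz and Saks [4] obtained $1+\varepsilon$ deterministically. The last two algorithms use space polynomial in $\log n$ and $1/\varepsilon$.

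For two unknown permutations, Charikar and Krauthgamer [5] gave sketches with approximation factor $O(\log n)$. Andoni, Indyk and Krauthgamer [6] achieved a constant factor with polylogarithmic size, and to our knowledge this is the best previous result. A $1+\varepsilon$ approximation is known in sublinear time with random access [7]. Exact edit distance sketches have size growing with the distance. Koucký and Saks [8] point out that the polylogarithmic $(1+\varepsilon)$-sketches for Hamming distance have no known counterpart for edit distance.

Constant factor approximation of $\mathbf{UD}$ requires $\Omega(\log n/\log\log n)$ bits of communication [9, 10]. Newman and Varma [11] proved that estimating the longest increasing subsequence within $\varepsilon n$ takes $(\log n)^{\Omega(\log(1/\varepsilon))}$ nonadaptive *queries*. That bound does not apply to sketches, which may depend on the entire input.

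**Our Contributions.** For $0<\varepsilon\le1/2$, we give one-pass sketches of
$$(\varepsilon^{-1/\varepsilon}\log n)^{O(\log(1/\varepsilon))}$$
bits that determine $\mathbf{UD}$ within a factor $1\pm\varepsilon$ with probability at least $2/3$ (Theorem 3.1). We also prove a lower bound for one-way communication (Theorem 7.1). Together they show that for $(\log\log n)^{-1/2}\le\varepsilon\le1/78$, the randomized sketching, one-pass streaming and one-way communication complexities are all
$$(\log n)^{\Theta(\log(1/\varepsilon))}.$$
In particular, no bound of the form $f(\varepsilon)\log^{O(1)}n$ is possible, in contrast with [3, 4]. Our results concern space, and we do not optimize running time.

The algorithm gives each symbol a small *view* of its surroundings at all scales. The distance is approximately a sum of terms, one per symbol. Each term depends only on that symbol's views in $P$ and $Q$, and vanishes when they agree. Sparse recovery then extracts a sample of the nonzero terms. The main difficulty is to estimate a longest common subsequence using only $O(\log(1/\varepsilon))$ nested layers of sampling. We do this by maintaining an upper bound for a dynamic program and removing a constant fraction of its error in each round.

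Several ingredients come from earlier work. Chains of boxes and repeated improvement of an estimate are used in the adaptive algorithm of Saks and Seshadhri [12]. Our first filtering step is a variant of the inversion tests in [13, 6], and we choose scales by the shifting technique [14]. The improvement step was suggested by dual iterations for optimal stopping [15, 16]. The lower bound combines nested block swaps, as in [11], with the basis underlying polar codes [17].

## 2 Preliminaries

Logarithms are to base 2. We fix $P$ and $Q$ and put $k=\mathbf{UD}(P,Q)$.

- We write $a\prec b$ if symbol $a$ precedes symbol $b$ in both strings. The *chains* of this partial order are the common subsequences.
- We fix a longest chain $\Gamma^*$. The $k$ symbols outside it are *bad*.
- For $a\prec b$, let $\langle a,b\rangle=\{z:a\prec z\prec b\}$. Its size is $N(a,b)$, and the length of its longest chain is $\mathbf{LIS}(a,b)$.
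- The *perimeter* $\pi(a,b)$ is the distance from $a$ to $b$ in $P$ plus their distance in $Q$.

In the construction, $\varepsilon$ is smaller than a suitable absolute constant. We obtain error $O(\varepsilon)$ and rescale at the end. Let $M=2^g$ be the least power of two that is at least $\max\{(\log n/\varepsilon)^3,\varepsilon^{-1/\varepsilon}\}$. Let $D$ be the least integer with $0.99^D\le\varepsilon$, and put
$$d=3D+1,\qquad s=M^3,\qquad K=M^4,\qquad R=M^{13}.$$
Our space bound will be $M^{O(d)}$. We may assume $M^{20}\le n$, since otherwise the input can be stored. We pad both strings with a common prefix and a common suffix of $n^2$ new symbols each. This does not change $k$.

The algorithm runs in parallel for each guess $h\in\{0,\dots,\lceil\log n\rceil\}$. Until we combine the guesses, we fix $h$ and assume $k\le2^h$.

A *hierarchy* is a random sequence of sets $S_0\supseteq\dots\supseteq S_h$. Each symbol is hashed uniformly to $\{0,\dots,2^h-1\}$, and it belongs to the set $S_t$ of *level* $t$ if $2^t$ divides its hash value. All hash functions are $\ell$-wise independent, for a sufficiently large even $\ell=\Theta(\log n)$. For a function $\varphi$ on symbols, write $\varphi(E)=\sum_{z\in E}\varphi(z)$.

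**PROPOSITION 2.1.** *For a fixed $\varphi$ with values in $[0,1]$ and a fixed $t$, with probability at least $1-8^{1-\ell/2}$,*
$$|2^t\varphi(S_t)-\varphi(S_0)|\le \varphi(S_0)/M+M^22^t. \tag{2.1}$$

*Proof.* By the inequality of Bellare and Rompel [18], a sum of $\ell$-wise independent $[0,1]$ variables with mean $\nu$ deviates from it by at least $u$ with probability at most $8((\ell\nu+\ell^2)/u^2)^{\ell/2}$. Take $u=\nu/M+M^2$ and use $M\ge4\ell$. □

Thus a set with $\Omega(M^3)$ sampled members has its size estimated within a factor $1\pm O(1/M)$. At level 0 all counts are exact.

We use independent hierarchies $A,A',Z,S,T^1,\dots,T^D$, exposed in this order. Each is applied to only $n^{O(1)}$ functions, all determined by the input and the earlier hierarchies. These are the indicators of intervals, of sets $\langle a,b\rangle$, and of their intersections with each other and with the sets named in the proofs, together with the functions $\psi$ and $\xi$ of Section 5 restricted to such sets. With probability at least $0.99$, all these instances of (2.1) hold. We call this event *accuracy* and assume it in all deterministic arguments.

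- The *$P$-neighbors* of $v$ are $v$ itself and, for every set of every hierarchy, the $R$ members of that set nearest to $v$ on each side in $P$ (all of them if there are fewer). The $Q$-neighbors are defined likewise. A *common neighbor* is a symbol that is both.
- The *depth $j$ view* of $v$ in $P$ is the subsequence of $P$ formed by the symbols reachable from $v$ in at most $j$ steps to $P$-neighbors, with $v$ distinguished. It records symbols and their order, but not their positions.
- A quantity is *$j$-local at $v$* if it can be computed from the hash functions and the depth $j$ views of $v$ in $P$ and $Q$.

A view of depth $d$ takes $M^{O(d)}$ bits. By accuracy, a step through a set of level $t$ moves at most $2R2^t$ positions.

**PROPOSITION 2.2.**

1. *A view can be computed from any subsequence that contains it. Hence a quantity that is $j$-local at a common neighbor of $v$ is $(j+1)$-local at $v$.*
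2. *If neither depth $j$ view of $v$ contains a bad symbol, the two views are equal.*

*Proof.* Deleting symbols that are not neighbors of $u$ does not change the neighbors of $u$. Induction on the number of steps gives the first claim. For the second, both views can then be computed from the common subsequence $\Gamma^*$. □

## 3 A Polylogarithmic Space Sketching Algorithm

The algorithm has three components. FILTER finds symbols that are certain to lie in $\Gamma^*$. SPLIT uses them to isolate the bad symbols in intervals of total length $O(k)$. ESTIMATE approximates the longest chain in each such interval.

Call a pair $(t,m)$ with $0\le t\le h$ *allowed* if $s\le m\le10s$, or if $t=0$ and $1\le m\le10s$.

FILTER takes a set $G$ and a hierarchy. For each $v\in G$, each allowed $(t,m)$ and each side of $v$, it performs a test. Let $F_P$ and $F_Q$ be the $m$ members of level $t$ nearest to $v$ on that side, in $P$ and in $Q$. The test is passed if
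$$|F_P\cap F_Q\cap G|>3m/4.$$
It is skipped if either string has fewer than $m$ such members. By accuracy this happens only near the ends of the padding, where it happens in both strings at once. FILTER returns the members of $G$ that fail no test. Put
$$G_1=\mathrm{FILTER}(\text{all symbols},A),\qquad G_2=\mathrm{FILTER}(G_1,A').$$

SPLIT considers the *$t$-gaps*, which are the open intervals of $P$ between consecutive members of $G_2\cap Z_t$. A $t$-gap containing $m$ members of $Z_t$ is *marked* if $(t,m)$ is allowed. The sets $Z_t$ are nested, so any two gaps are nested or disjoint. SPLIT returns the inclusion-maximal marked gaps, which we call *cells*.

ESTIMATE takes a pair $a\prec b$ and approximates $\mathbf{LIS}(a,b)$. It is constructed in Section 5.

Suppose that $a$ and $b$ are the left and right endpoints of a cell, and that $(t,m)$ is the pair of highest level that marks it. Define $X(a)$ to be $2^tm-\mathrm{ESTIMATE}(a,b)$, truncated to $[0,2^tm]$. For all other symbols let $X(a)=0$. We will see that $X(a)$ is $d$-local at $a$.

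We can now describe the sketch. Let $\rho(a)$ be the largest $t$ with $a\in Z_t$. Using one more independent hash function, *select* each symbol $a$ with probability
$$q(a)=\min\{1,M^42^{\rho(a)-h}\}.$$
Encode depth $d$ views injectively as elements of a field of characteristic 3 whose elements take $M^{O(d)}$ bits. Let $e_P(a)$ encode the view of $a$ in $P$. For a parameter $\tau=M^{O(d)}$, the sketch of $P$ consists of the power sums
$$\sum_{a\text{ selected}}e_P(a)^j,\qquad 0\le j<2\tau,$$
as in set reconciliation [19]. The decoder subtracts the two sketches and recovers both views of every selected symbol whose views differ. It outputs the sum of $X(a)/q(a)$ over these symbols. Combining the outputs for the different guesses $h$ will give the following.

**THEOREM 3.1. (Main Theorem)** *For $0<\varepsilon\le1/2$ there is a randomized sketch for permutations of $[n]$ of size $(\varepsilon^{-1/\varepsilon}\log n)^{O(\log(1/\varepsilon))}$ bits with the following properties. For any fixed $P$ and $Q$, their sketches under a shared random seed yield, with probability at least $2/3$, a number between $(1-\varepsilon)\mathbf{UD}(P,Q)$ and $(1+\varepsilon)\mathbf{UD}(P,Q)$. Each sketch is computed in one pass. The seed length and the working space for encoding and decoding obey the same bound.*

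## 4 Proof of the Main Theorem

We analyze the three components in turn. The analysis of ESTIMATE is postponed to Section 5, and the one-pass implementation to Section 6.

We will use the following observation. Every interval of length $1\le L\le8s2^h$ has a level $t$ at which its number $m$ of sampled members makes $(t,m)$ allowed. Indeed, take $t=0$ if $L\le8s$, and otherwise take $t$ with $4s<L/2^t\le8s$.

**LEMMA 4.1. (FILTER)**

1. *Only $O(k)$ symbols lie outside $G_2$.*
2. *$G_1$ is a chain. For two of its members, the numbers of symbols between them in $P$ and in $Q$ are within a factor 3 of each other.*
3. *$G_2\subseteq\Gamma^*$.*

*Proof.* Consider a call of FILTER on $G$. Let $E$ consist of the bad symbols and the symbols outside $G$. In any test of a symbol $v\notin E$, the sets $F_P\setminus E$ and $F_Q\setminus E$ are initial segments of the same list, namely the sampled members of $\Gamma^*\cap G$ on that side of $v$. If the test fails, one of $F_P,F_Q$ therefore has at least $m/4$ members in $E$. By accuracy, $v$ lies in an interval of $P$ or $Q$ in which $E$ has density at least $1/10$.

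A finite family of intervals has a subfamily with the same union that covers each point at most twice. So in each string these intervals cover at most $20|E|$ symbols, and the output omits at most $41|E|$ symbols. Applying this twice proves the first claim.

For the second claim, let $a,b\in G_1$. By symmetry, assume that $a$ precedes $b$ in $P$, and that the number $L$ of symbols between them in $P$ is at least the number in $Q$. We show that $a\prec b$ and that at least $L/3$ symbols lie between them in $Q$.

If $L=0$, the test $(0,1)$ shows that $b$ immediately follows $a$ in $Q$.

If $1\le L\le8s2^h$, take the allowed pair $(t,m)$ given by the observation. The $m$ sampled symbols between $a$ and $b$ form the set $F_P$ both to the right of $a$ and to the left of $b$. Hence more than $m/2$ of them follow $a$ and precede $b$ in $Q$, and accuracy gives the claim.

If $L>8s2^h$, use the tests $(h,s)$ to the right of $a$ and to the left of $b$. Their sets $F_P$ extend less than $L/4$ positions. Since $k\le2^h$, the set $A_h$ has only $O(M^2)$ bad members. The two tests therefore supply $z,z'\in\Gamma^*$ with $a\prec z$ and $z'\prec b$, such that $z'$ follows $z$ in $P$ with at least $L/2$ symbols between them. At least $L/2-k\ge L/3$ of those symbols belong to $\Gamma^*$, and these lie between $a$ and $b$ in $Q$.

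For the third claim, suppose that $v\in G_2\setminus\Gamma^*$. Let $I$ be the maximal interval of $P$ that contains $v$ and avoids $\Gamma^*\cap G_1$. Any symbol bordering $I$ belongs to both chains, so $(\Gamma^*\setminus I)\cup(G_1\cap I)$ is a chain. Since $\Gamma^*$ is longest,
$$|G_1\cap I|\le|\Gamma^*\cap I|\le|I\setminus G_1|.$$
Thus $|I|=O(k)$. Moreover, on one side of $v$, the part of $I$ is nonempty and has at least half its symbols outside $G_1$. Apply the observation to this part and the hierarchy $A'$. By accuracy, $v$ fails the resulting test, a contradiction. □

**LEMMA 4.2. (SPLIT)** *The cells are disjoint, contain every bad symbol, and have total perimeter $O(k)$. Whether $a$ is the left endpoint of a cell is 3-local at $a$. If it is, then:*

1. *The right endpoint $b$ is a common neighbor of $a$, and $b$ and the pair $(t,m)$ are 3-local at $a$.*
2. *The two depth 3 views of $a$ differ.*

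*Proof.* The members of $Z_t$ in a $t$-gap all lie outside $G_2$. By accuracy, at least half of all symbols in a marked gap lie outside $G_2$. Cells are disjoint by maximality, so their total length is $O(k)$. By Lemma 4.1, a cell of length $L$ has perimeter at most $6L$.

Only $O(M^2)$ members of $Z_h$ lie outside $G_2$. Because of the padding, a bad symbol $u$ therefore lies in a gap of every level, and its $h$-gap has at most $10s$ members of $Z_h$. Take the least $t$ for which its $t$-gap has at most $10s$ members of $Z_t$. If $t=0$, this gap is marked because it contains $u$. Otherwise the $(t-1)$-gap of $u$ has length at least $4s2^t$. The $t$-gap then has at least $s$ members of $Z_t$, and again it is marked.

Membership in $G_1$ is 1-local, and membership in $G_2$ is 2-local. Let $a\in G_2$, and consider the $10s+1$ members of $Z_t$ nearest to $a$ on each side in $P$. By Lemma 4.1, any of them that belongs to $G_2$ is within distance $O(s2^t)$ of $a$ in $Q$, and so is a common neighbor. Thus the depth 3 views of $a$ reveal which of them belong to $G_2$. This determines all marked gaps that start at $a$ or contain $a$, which proves the locality claims.

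Finally, if the depth 3 views of $a$ agree, every neighbor of $a$ passes both calls of FILTER. Then no marked gap starts at $a$. □

**LEMMA 4.3. (ESTIMATE)** *Suppose that $a\prec b$, that $b$ is a common neighbor of $a$, and that $\pi(a,b)\le M^62^h$. Then $\mathrm{ESTIMATE}(a,b)$ is $d$-local at $a$ and differs from $\mathbf{LIS}(a,b)$ by $O(\varepsilon\,\pi(a,b))$.*

This lemma is proved in Section 5. The next lemma is what makes sparse recovery possible.

**LEMMA 4.4.** *With probability at least $0.98$, accuracy holds and at most $M^{O(d)}$ selected symbols have different depth $d$ views in $P$ and $Q$.*

*Proof.* Suppose that accuracy holds and that $a$ is such a symbol. By Proposition 2.2, in one of the strings there is a sequence of distinct symbols $a=v_0,\dots,v_j$ with $j\le d$ and the following properties. The symbol $v_0$ is selected, and $v_j$ is bad. For $i\ge1$, the symbol $v_i$ belongs to a set of some level $t_i$ in some hierarchy, and it is within distance $2R2^{t_i}$ of $v_{i-1}$.

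We bound the expected number of such sequences, without conditioning on accuracy. There are $k$ choices of $v_j$. Working backwards, at each step there are at most $(D+4)(h+1)\le M$ choices of the set, and then at most $4R2^{t_i}$ choices of $v_{i-1}$. The required membership of $v_i$ has probability $2^{-t_i}$, and $v_0$ is selected with probability at most $(h+1)M^42^{-h}$. These events concern at most $d+1\le\ell$ distinct symbols, so they are independent. The expectation is at most
$$2k\,(h+1)M^42^{-h}\sum_{j\le d}(4RM)^j=M^{O(d)}.$$
Markov's inequality completes the proof. □

We now prove Theorem 3.1.

*Proof.* The endpoints $a,b$ of a cell lie in $\Gamma^*$. Since $\Gamma^*$ is longest, $\mathbf{LIS}(a,b)$ equals the number of its members in the cell. Hence the length of the cell minus $\mathbf{LIS}(a,b)$ is the number of bad symbols in it. Lemmas 4.2 and 4.3 and accuracy give
$$\sum_aX(a)=k\pm O(\varepsilon k),\qquad 0\le X(a)\le10s2^{\rho(a)}.$$
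They also show that $X(a)$ is $d$-local at $a$ and vanishes when the two views of $a$ agree.

Let $\tau$ be twice the bound in Lemma 4.4. Subtract the indicator vectors of the two sets of encoded views. The result has at most $\tau$ nonzero entries, each $\pm1$. Any $2\tau$ columns of a Vandermonde matrix with $2\tau$ rows and distinct nodes are independent, so the power sums determine this vector. The decoder therefore outputs $\sum_{a\text{ selected}}X(a)/q(a)$.

Given the hierarchies, this sum has mean $\sum_aX(a)$ and variance at most
$$\sum_{a:\,q(a)<1}\frac{X(a)^2}{q(a)}\le\frac{10\cdot2^h}{M}\sum_aX(a)=O(4^h/M).$$
By Chebyshev's inequality, the output is $k\pm O(\varepsilon2^h)$ with probability at least $0.9$. This allows for the small failure probability of the implementation in Section 6.

Rescale $\varepsilon$ so that the error is at most $\varepsilon2^h/8$. For each $h$, take the median of $O(\log\log n)$ independent repetitions. With probability at least $2/3$, the medians meet this error bound for all $h$ with $k\le2^h$.

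Scan $h$ downwards from $\lceil\log n\rceil$ and output the first median that exceeds $2^h/4$. If a median does not exceed this threshold, then $k\le\frac38 2^h$, so the next guess is valid as well. If it does, then $k\ge2^h/8$, so the error is at most $\varepsilon k$. If no median exceeds its threshold, then $k=0$ and we output 0.

The sketches and seeds take $M^{O(d)}$ bits, which is the stated bound. Sparse recovery and the finite optimizations of Section 5 can be done by exhaustive search in space $M^{O(d)}$. □

## 5 Boxes and Plans

This section proves Lemma 4.3. We approximate $\mathbf{LIS}$ by a dynamic program in which each subproblem has a fixed family of *regular* subproblems. A solution may use other subproblems only if it discards a proportional number of symbols. We first show that this restriction costs little, and then use it to evaluate the program in $D$ rounds.

- A *box* of level $t\in\{0,\dots,h\}$ is a triple $B=(a,b,t)$ with $a\prec b$ that satisfies two conditions:

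  **(B1)** In each of $P$ and $Q$, at most $M^9$ members of $S_t$ lie between $a$ and $b$.

  **(B2)** The set $\langle a,b\rangle$ contains at least $M^5$ members of $S_t$.

  We call $a$ and $b$ the lower and upper *corners*, and we also write $B$ for the set $\langle a,b\rangle$. The box is *terminal* if $t<3g$.
- Let $B$ be nonterminal, and list $S_t\cap B$ as $v_1,v_2,\dots$ in the order of $P$. A *child* of $B$ is a box of the form $(v_i,v_j,t-3g)$. It is *regular* if $j=i+K$.
- A *route* is a sequence of children in which the upper corner of each is $\preceq$ the lower corner of the next.
- A *plan* $\alpha$ is a list of $K$ routes $\alpha_0,\dots,\alpha_{K-1}$. An occurrence of $(v_i,v_{i+K},t-3g)$ in route $\alpha_{i\bmod K}$ is *regular*. All other occurrences are *irregular*.
- For a function $f$ on boxes, put $\alpha(f)=\frac1K\sum_o\sum_{C\in\alpha_o}f(C)$. Splitting this sum by type of occurrence gives $\alpha(f)=\alpha^{\rm reg}(f)+\alpha^{\rm irr}(f)$.
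- The *weight* of $B$ is $\mu(B)=(1+5/M)^{t+1}2^t|S_t\cap B|$.

By (B2) and accuracy, $2^t|S_t\cap B|=(1\pm2/M)N(B)$. Hence for a child $C$ of $B$,
$$1\le\frac{\mu(C)}{N(C)}\le\frac{\mu(B)}{N(B)}\le1+O\Big(\frac{\log n}M\Big). \tag{5.1}$$
The boxes of a route are disjoint and ordered, and each symbol lies in at most $K$ regular children. Together with (5.1), this gives
$$\alpha(f)\le f(B)\ \text{ for } f\in\{N,\pi,\mathbf{LIS},\mu\},\qquad \frac1K\sum_{C\text{ regular}}\mu(C)\le\mu(B). \tag{5.2}$$

A plan is *admissible* if
$$\alpha^{\rm reg}(\mu)+\tfrac65\alpha^{\rm irr}(\mu)\le\mu(B).$$
The plan with empty routes is admissible. Define $V(B)=\mathbf{LIS}(B)$ for terminal boxes. For other boxes let $V(B)$ be the maximum of $\alpha(V)$ over admissible plans. By (5.2), $0\le V\le\mathbf{LIS}$.

**LEMMA 5.1.** *Let $a\prec b$, with $R<\pi(a,b)\le M^62^h$ and $N(a,b)\ge\varepsilon\pi(a,b)$. Then some $(a,b,t)$ is a box with $V(a,b,t)\ge\mathbf{LIS}(a,b)-O(\varepsilon\pi(a,b))$.*

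*Proof.* Fix a longest chain $\Gamma$ in $\langle a,b\rangle$, independently of the hashing, and put $\gamma(B)=|\Gamma\cap B|$. For $z\in\langle a,b\rangle$, let $c(z)$ be the number of members of $\Gamma$ incomparable with $z$. Put $w_t=K2^t$. At level $t$, call $z$ *near* if $c(z)\le\varepsilon w_t$, *far* if $c(z)>2w_t$, and *intermediate* otherwise. Define
$$\psi_t(z)=\begin{cases}c(z)/(\varepsilon w_t)&\text{if $z$ is near},\\ 1&\text{if $z$ is intermediate},\\ 0&\text{if $z$ is far}.\end{cases}$$
A symbol is intermediate at $O(\log(1/\varepsilon))$ levels, and its near terms form a geometric series. Thus
$$\sum_t\psi_t(z)=O(\log(1/\varepsilon)). \tag{5.3}$$

We claim that every nonterminal box $B\subseteq\langle a,b\rangle$ of level $t$ has an admissible plan $\alpha$ with
$$\gamma(B)-\alpha(\gamma)\le5\psi_t(B)+6\varepsilon\big(N(B)-\alpha(N)\big)+O(\pi(B)/M). \tag{5.4}$$

*Construction.* Write $w=w_t$, and note that $N(B)\ge Mw/2$. The *pivots* for route $o$ are the $v_i$ with $i\equiv o\pmod K$. A *column* is the set of symbols of $B$ strictly between consecutive pivots in $P$. By accuracy, it has $(1\pm O(1/M))w$ members.

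*Drop* a column if it is first or last, if one of its pivots is intermediate, or if it has at most $5\varepsilon w$ members of $\Gamma$. Keep the other columns. A pivot is *usable* if it is near and lies between two kept columns.

Each kept column receives two corners. Its lower corner is its left pivot if that pivot is usable, and otherwise the first member of $\Gamma\cap S_t$ in the column. Its upper corner is defined symmetrically.

A usable pivot $p$ cuts off at most $c(p)\le\varepsilon w$ members of $\Gamma$ in the column. By accuracy, a corner of the other kind cuts off at most $3w/M^2\le\varepsilon w$. So at least $3\varepsilon w$ members of $\Gamma$ lie strictly between the two corners under $\prec$. In particular the corners are ordered, and (B2) holds at level $t-3g$.

For consecutive kept columns, the facing corners are either the same usable pivot or two members of $\Gamma$. Thus the pairs of corners are ordered as a route requires. Omit the pairs that violate (B1), and let the others form $\alpha_o$.

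*Admissibility.* Let $z$ lie in a box $C$ of $\alpha_o$. A member of $\Gamma$ incomparable with $z$ either lies in $C$ or is incomparable with a corner of $C$. Hence $c(z)\le N(C)+2\varepsilon w\le2w$. So no box of the plan contains a far symbol.

Put $\Lambda=N(B)-\alpha(N)$. Let $f$ be the average number of far pivots per route, and let $e$ be the average number of dropped columns. The routes miss their dropped columns, so $we\le(1+O(1/M))\Lambda$. Since $e\ge2$, this also gives $w\le\Lambda$. The box $B$ has at most $\Lambda$ far symbols, and $wf$ is $2^t$ times the number of those in $S_t$. By accuracy, $wf\le(1+O(1/M))\Lambda$.

An irregular occurrence comes from a column that has a far pivot or adjoins a dropped column. Therefore
$$\alpha^{\rm irr}(N)\le(1+O(1/M))\,2w(f+e)\le5\Lambda.$$
It follows that $\alpha^{\rm reg}(N)+\frac65\alpha^{\rm irr}(N)\le N(B)$. By (5.1), the plan is admissible.

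*Loss.* The members of $\Gamma\cap B$ missed by the routes fall into four groups.

1. An intermediate pivot costs at most two columns, and a usable pivot $p$ costs at most $2c(p)$. Each cost is at most $4w\psi_t(p)$. The average over the routes is at most $4\cdot2^t\psi_t(S_t\cap B)\le5\psi_t(B)+O(w)$.
2. Columns with at most $5\varepsilon w$ members of $\Gamma$ cost at most $5\varepsilon we\le6\varepsilon\Lambda$ on average.
3. The two ends of $B$, including the first and last columns, cost $O(w)$. The pivots themselves and the corners taken from $\Gamma\cap S_t$ cost $O(w/M^2)$ per column. The total is $O(N(B)/M)$.
4. A pair violating (B1) has perimeter at least $M^2w/2$ and costs at most $2w$. The total is $O(\pi(B)/M^2)$.

This proves (5.4).

Put $\Psi_t=\psi_t+\psi_{t-3g}+\psi_{t-6g}+\cdots$, summing over nonnegative levels. Terminal boxes satisfy $V\ge\gamma$. Induction using (5.2), (5.4) and the disjointness of the boxes in a route gives
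$$\gamma(B)-V(B)\le5\Psi_t(B)+6\varepsilon N(B)+O(t\,\pi(B)/M).$$

There are $g$ consecutive integers $t$ with $M^6\le N(a,b)/2^t<M^7$. By the hypotheses they lie in $[0,h]$, and by accuracy each makes $(a,b,t)$ a box. They are distinct modulo $3g$. So (5.3) shows that one of them has
$$\Psi_t(\langle a,b\rangle)=O\big(N(a,b)\log(1/\varepsilon)/g\big)=O(\varepsilon N(a,b)).$$
This level proves the lemma. □

We turn to evaluating $V$. A function $U$ on boxes is a *$(\delta,\zeta)$-bound* if it satisfies three conditions:

- $U=V$ on terminal boxes.
- $U\le V+\delta\mu$ on all boxes.
- For every nonterminal $B$ and every admissible plan $\alpha$, the *slack* $\sigma(\alpha)=U(B)+\zeta\mu(B)-\alpha(U)$ is nonnegative.

Given such a function, put $\theta=\delta/48$ and $\kappa(\alpha)=\mu(B)-\alpha^{\rm reg}(\mu)$. For each nonterminal $B$, let $\beta=\beta_B$ be the admissible plan that minimizes $\sigma-\theta\kappa$, with ties broken lexicographically. Define
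$$\lambda(B)=\min\Big\{1,\frac{\sigma(\beta)}{2\theta\mu(B)}\Big\},\qquad x(B)=\lambda(B)\mu(B)+(1-\lambda(B))\,\beta^{\rm reg}(x), \tag{5.5}$$
with $x=0$ on terminal boxes. Finally put
$$\Delta=\theta\max\{0,2x-\mu\}.$$
By induction $0\le x\le\mu$, so $0\le\Delta\le\theta\mu$.

The recursion (5.5) is linear in $x$. It can therefore be evaluated by following sampled symbols down through all the levels. The next lemma shows that one such recursion removes a constant fraction of the error.

**LEMMA 5.2.** *If $U$ is a $(\delta,\zeta)$-bound, then $U-\Delta$ is a $(\frac{95}{96}\delta,\zeta)$-bound.*

*Proof.* On terminal boxes $\Delta=0$. Let $B$ be nonterminal and let $\alpha$ be admissible. Put $y=2x-\mu$. From (5.5),
$$y(B)\le2\lambda(B)\mu(B)+\beta^{\rm reg}(y)-\kappa(\beta).$$
By the definitions of $\lambda$ and $\beta$,
$$\theta y(B)\le\sigma(\beta)-\theta\kappa(\beta)+\beta^{\rm reg}(\Delta)\le\sigma(\alpha)-\theta\kappa(\alpha)+\beta^{\rm reg}(\Delta).$$
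A regular child has at most one regular occurrence in a plan. By (5.2), the regular children with no regular occurrence in $\alpha$ have total weight at most $K\kappa(\alpha)$. Since $0\le\Delta\le\theta\mu$, we get $\beta^{\rm reg}(\Delta)\le\alpha(\Delta)+\theta\kappa(\alpha)$. Therefore
$$\theta y(B)\le\sigma(\alpha)+\alpha(\Delta).$$
The right side is nonnegative, so it also bounds $\Delta(B)$. This says exactly that $\alpha$ has nonnegative slack for $U-\Delta$.

It remains to bound the error. Put $Y=V+\delta\mu-U\ge0$ and $F=\mu-x$. We prove by induction on the level that
$$F\le6Y/\delta+\mu/4. \tag{5.6}$$
On terminal boxes $F=\mu$ and $Y=\delta\mu$, so (5.6) holds.

Let $B$ be nonterminal and write $\lambda=\lambda(B)$. If $\lambda=1$, then $F(B)=0$. Otherwise $\sigma(\beta)=\delta\lambda\mu(B)/24$. Admissibility gives $\mu(B)-\beta(\mu)\ge\kappa(\beta)/6$. Combining this with $V(B)\ge\beta(V)$ and $U(B)\le\beta(U)+\sigma(\beta)$, we obtain
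$$Y(B)\ge\beta^{\rm reg}(Y)+\delta\kappa(\beta)/6-\sigma(\beta).$$
By (5.5) and the induction hypothesis,
$$\begin{aligned}F(B)&=(1-\lambda)\big(\kappa(\beta)+\beta^{\rm reg}(F)\big)\\&\le(1-\lambda)\Big(\frac{6(Y(B)+\sigma(\beta))}{\delta}+\frac{\mu(B)}4\Big)\\&\le\frac{6Y(B)}\delta+(1-\lambda)(1+\lambda)\frac{\mu(B)}4.\end{aligned}$$
This proves (5.6). Now $\Delta\ge\theta(\mu-2F)\ge\delta\mu/96-Y/4$, and hence
$$U-\Delta=V+\delta\mu-Y-\Delta\le V+\tfrac{95}{96}\delta\mu.\qquad\square$$

**LEMMA 5.3.** *For some $\eta=O(\log n/M)$ there are functions $U_0,\dots,U_D$ such that $U_i$ is a $(0.99^i,i\eta)$-bound. If $(a,b,t)$ is a box and $b$ is a common neighbor of $a$, then $U_i(a,b,t)$ is $(3i+1)$-local at $a$.*

*Proof.* Let $U_0$ equal $\mathbf{LIS}$ on terminal boxes and $\mu$ elsewhere. By (5.1) and (5.2), it is a $(1,0)$-bound.

Given $U_i$, form $\beta,\lambda,x,\Delta$ as above. For a symbol $u$, let $\xi_u(B)=0$ if $B$ is terminal or $u\notin B$. Otherwise let
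$$\xi_u(B)=\lambda(B)+(1-\lambda(B))\,\beta_B^{\rm reg}(\xi_u).$$
The boxes of a route are disjoint, so $\xi_u\in[0,1]$. The function $\sum_u\xi_u$ satisfies (5.5) with the same $\lambda$ and $\beta$, and with $N$ in place of $\mu$ in the recursion for $x$. By (5.1), it is within a factor $1+O(\log n/M)$ of $x$.

The function $u\mapsto\xi_u(B)$ depends only on the input and $S,T^1,\dots,T^i$. Hence, for $B$ of level $t$, accuracy and (B2) give
$$\hat x(B):=2^t\sum_{u\in T^{i+1}_t\cap B}\xi_u(B)=x(B)\pm O(\mu(B)\log n/M).$$
On nonterminal boxes, define $U_{i+1}$ to be $U_i-\theta\max\{0,2\hat x-\mu\}$, rounded to a multiple of $1/M$. On terminal boxes keep the value $\mathbf{LIS}$.

For a suitable $\eta$, the function $U_{i+1}$ differs from $U_i-\Delta$ by at most $\eta\mu/2$. Such a change increases $\zeta$ by at most $\eta$ and $\delta$ by at most $\eta/2$. For $i<D$ we have $0.99^i>\varepsilon$, while $\eta=O(\varepsilon^3)$. Lemma 5.2 therefore shows that $U_{i+1}$ is a $(0.99^{i+1},(i+1)\eta)$-bound.

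For locality, we use three consequences of (B1) and accuracy.

1. The members of $S_t$ and of $T^{i+1}_t$ in a box of level $t$ are common neighbors of its lower corner. The members of $S_t$ in it are also common neighbors of each other.
2. A terminal box spans fewer than $2M^{12}<R$ positions in each string, so all its members are common neighbors of its lower corner.
3. The corners of a child of level $t'$ belong to $S_{t'}$. They are therefore common neighbors of each other and of every member of that child.

If $b$ is a common neighbor of $a$, it is 1-local at $a$ to decide whether $(a,b,t)$ is a box and to compute its weight and $U_0$. Suppose the claim holds for $U_i$, and put $j=3i+1$. By (1), the children of such a box, with their weights and values $U_i$, are $(j+1)$-local at its lower corner. So are its plan $\beta$ and its number $\lambda$.

To compute $\hat x(B)$ we need $\xi_u(B)$ only for common neighbors $u$ of $a$. That value involves only $B$ and those of its descendants that contain $u$. By (3), the views of $u$ show whether a given descendant contains $u$, and if it does, its lower corner is a common neighbor of $u$. Thus all the required data are $(j+3)$-local at $a$. □

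We can now define ESTIMATE and prove Lemma 4.3.

*Proof.* If $b$ is among the $R$ symbols following $a$ in both strings, ESTIMATE computes $\mathbf{LIS}(a,b)$ exactly from the depth 1 views. Otherwise $\pi(a,b)>R$, and it returns the maximum of 0 and of $U_D(a,b,t)$ over all boxes $(a,b,t)$. By Lemma 5.3, this is $d$-local at $a$.

Nonnegativity of the slacks gives $V(B)\le U_D(B)+tD\eta\,\mu(B)$, by induction on the level $t$. Also $U_D\le V+\varepsilon\mu$ and $hD\eta=O(\varepsilon)$. Hence $|U_D-V|=O(\varepsilon N)$, and the output is at most $\mathbf{LIS}(a,b)+O(\varepsilon\pi(a,b))$.

If $N(a,b)\ge\varepsilon\pi(a,b)$, the matching lower bound follows from Lemma 5.1. Otherwise it holds because the output is nonnegative. □

## 6 Computing the sketch in one pass

The algorithm generates the padding itself. After reading a prefix, it imagines an extra symbol at the end of that prefix. It stores, in their order, the symbols of the following depth $d$ views, taken within the prefix:

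- the view of the imaginary symbol;
- the views of the selected symbols among the last $2dR2^h+1$ positions.

It also stores the positions of these selected symbols.

Suppose that a new symbol $v$ arrives. A step between two old symbols in the longer prefix was already a step in the shorter one. A step to an old symbol from $v$, or from the new imaginary symbol, was a step from the old imaginary symbol. So every symbol now required is either $v$ or already stored. By Proposition 2.2, the new views can be computed from the stored subsequence with $v$ appended.

By accuracy, a view extends at most $2dR2^h$ positions from its distinguished symbol. When a selected symbol is that far behind, or when the stream ends, its view is final and is added to the power sums.

Selection events are $\ell$-wise independent, and each has probability at most $(h+1)M^42^{-h}$. By the tail inequality in Proposition 2.1, with probability at least $0.99$ every window of the above length, in both strings, contains $M^{O(1)}$ selected symbols. The space used is then $M^{O(d)}$. A repetition that exceeds this bound is aborted and counted as a failure. This completes the proof of Theorem 3.1.

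## 7 Lower bounds for approximating Ulam distance

In a one-way protocol, Alice holds $P$ and sends one message to Bob, who holds $Q$. They share randomness. Both a sketch and a one-pass algorithm that reads $P$ and then $Q$ give such a protocol.

**THEOREM 7.1.** *Let $0<\varepsilon\le1/78$, and put $r=\lfloor\log_6\frac1{13\varepsilon}\rfloor$ and $m=\lfloor(\log n-1)/11\rfloor$. If $r\le m$, every one-way protocol that approximates $\mathbf{UD}$ within a factor $1\pm\varepsilon$ with probability at least $2/3$ uses $\Omega\big(\binom mr\big)$ bits.*

We need a family of distributions on the leaves of a complete binary tree of height $H$. For $J\subseteq[H]$, call an internal node *crossed* if its height lies in $J$, and *straight* otherwise. Label the root with a bit $b$ and propagate labels downwards. A straight node copies its label to both children. A crossed node gives its children a fresh uniformly random pair of bits whose sum modulo 2 is its own label. Let $\mathcal D_J(b)$ be the distribution of the vector of leaf labels.

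**PROPOSITION 7.1.** *The subsets of $[H]$ can be numbered $J_0,J_1,\dots$, and vectors $e_0,e_1,\dots\in\mathbb F_2^{2^H}$ can be chosen, so that $\mathcal D_{J_j}(b)$ is uniform on $be_j+W_j$, where $W_j=\operatorname{span}(e_0,\dots,e_{j-1})$.*

*Proof.* For $H=0$ take $e_0=1$. Given the numbering for height $H$, give $J_j$ the number $2j$ and give $J_j\cup\{H+1\}$ the number $2j+1$. Put
$$e'_{2j}=(e_j,e_j),\qquad e'_{2j+1}=(e_j,0).$$
Then $W'_{2j}=W_j\times W_j$, and $W'_{2j+1}$ is obtained by adjoining $(e_j,e_j)$. A straight root produces the uniform distribution on $b(e_j,e_j)+W'_{2j}$. A crossed root produces the uniform distribution on $b(e_j,0)+W'_{2j+1}$. □

Now let $H=11m$, and let $\mathcal J$ be the family of $r$-element subsets of $\{1,12,23,\dots,H-10\}$. For $J\in\mathcal J$, every crossed height has at least ten straight heights directly above it.

Give a leaf with label $z$ the *value* $1+z$. A straight node takes the average of its children's values, and a crossed node takes their maximum.

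**LEMMA 7.1.** *For $J\in\mathcal J$, let $\nu_b$ be the expected value of the root under $\mathcal D_J(b)$. Then $\omega=\nu_1-\nu_0\ge3^{-r}$, and under either distribution the standard deviation of that value is at most $\omega/10$.*

*Proof.* We follow the conditional means $\nu_0,\nu_1$ and their gap $\omega$ up the tree. At the leaves the gap is 1 and the variances are 0. A straight level preserves the means and halves the variances.

Suppose that just below a crossed level both standard deviations are at most $\omega/10$. Write the value of a crossed node as the larger of its children's conditional means, given their labels, plus an error. The error has nonnegative mean, by convexity of the maximum. Its absolute value is at most the larger deviation of the two children, so its second moment is at most $2(\omega/10)^2$.

If the node has label 1, the larger mean is $\nu_1$. If it has label 0, the larger mean is equally likely to be $\nu_0$ or $\nu_1$. So the new gap satisfies
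$$\omega'\ge\omega/2-\sqrt2\,\omega/10\ge\omega/3,$$
and the new standard deviations are at most $\omega/2+\sqrt2\,\omega/10\le\omega$. Ten straight levels reduce them to at most $\omega/32\le\omega'/10$. There are $r$ crossed levels, and the lemma follows. □

We now prove Theorem 7.1, by a reduction from augmented indexing [20].

*Proof.* Alice holds independent uniform bits $b_j$, one for each $j$ with $J_j\in\mathcal J$. Bob holds one such $j$ and the bits $b_i$ with $i>j$, and he wants $b_j$. Alice forms $x=\sum_ib_ie_i$. Bob forms
$$y=\sum_{i>j}b_ie_i+(\text{a uniform element of }W_j).$$
By Proposition 7.1, $x+y$ has distribution $\mathcal D_{J_j}(b_j)$.

Assign two symbols to each leaf, for a total of $n_0=2^{H+1}\le n$ symbols. Alice lists the leaves from left to right, and reverses the pair at leaf $u$ if $x_u=1$. Bob lists the leaves after exchanging the two subtrees of every node that is crossed for $J_j$, and reverses the pair at $u$ if $y_u=0$. Both append the other $n-n_0$ symbols in the same order, which does not affect the distance. Alice's permutation does not depend on $j$.

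On the two symbols of leaf $u$, the longest common subsequence has length $1+(x_u\oplus y_u)$. These lengths add at straight nodes. At a crossed node the subtrees occur in opposite orders, so the length is their maximum. Hence the value of the root is $(n_0-\mathbf{UD}(P,Q))/2^{H-r}$.

When the protocol succeeds, Bob learns this value with error at most
$$\varepsilon2^{r+1}\le\tfrac2{13}3^{-r}<\omega/6.$$
By Lemma 7.1 and Chebyshev's inequality, the value is within $\omega/3$ of $\nu_{b_j}$ with probability at least $0.91$. Comparing his estimate with $(\nu_0+\nu_1)/2$, Bob finds $b_j$ with probability at least $0.91\cdot\frac23>0.6$.

Let $\Pi$ be Alice's message, and let $H_2$ be the binary entropy function. By the chain rule and Fano's inequality, the message length is at least
$$\sum_jI\big(b_j;\Pi\mid (b_i)_{i>j},\text{ shared randomness}\big)\ge(1-H_2(0.4))\binom mr.\qquad\square$$

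**COROLLARY 7.1.** *For $(\log\log n)^{-1/2}\le\varepsilon\le1/78$, the randomized sketching, one-pass streaming and one-way communication complexities of approximating $\mathbf{UD}$ within a factor $1\pm\varepsilon$ are all $(\log n)^{\Theta(\log(1/\varepsilon))}$.*

*Proof.* In this range $\varepsilon^{-1/\varepsilon}\le\log n$, so Theorem 3.1 gives the upper bound. Also $r=\Theta(\log(1/\varepsilon))$ and $r\le\sqrt m$, so $\binom mr\ge m^{r/2}$ gives the lower bound. □

For much smaller $\varepsilon$ the two bounds do not match. We leave open whether the factor $\varepsilon^{-1/\varepsilon}$ in Theorem 3.1 can be replaced by $1/\varepsilon$.
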